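# GENERALIZED EQUALIZED ODDS: GENERIC IMPOSSIBILITY AND THE SHARP PRICE OF APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work asks whether equalized odds (EO) can be extended to continuous variables without destroying accuracy. Predictors may be randomized and may use the sensitive attribute, which may be discrete or continuous. We first prove a dichotomy for bounded attributes and labels that satisfy an overlap condition. If the label has finitely many values, an informative EO predictor exists for an open dense set of smooth positive feature channels. If it has infinitely many, then for a Baire-generic channel every EO predictor is independent of the label. We then determine the worst-case price of tolerating a violation $\varepsilon$ in total variation. Without assumptions, squared error grows by a factor $O(\varepsilon^{-2})$, and this order is attained. With Gaussian feature noise of small size $\sigma$, $\beta$-Hölder label functions ($\beta>1$) and label variance at most one, the worst-case optimal error has order $\min\{1,\ \sigma^2+\sigma^{2\beta}\varepsilon^{-2}\log^{-\beta}(1/\sigma)\}$. For the conditional-mean version of EO, we give the optimal predictor in closed form for every joint law with a square-integrable label. All results concern the population problem.

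## 1 INTRODUCTION

Demographic parity requires a prediction $\hat Y$ to be independent of a sensitive attribute $S$. Equalized odds requires this independence given the label $Y$ (Hardt et al., 2016). Jiang et al. (2022) extended the first criterion to continuous attributes through generalized demographic parity (GDP), $\mathbb E|\mathbb E[\hat Y|S]-\mathbb E\hat Y|$. The first problem they left open was to do the same for EO and to relate the result to adversarial debiasing.

Writing down such a metric is easy, and EO penalties are already used in regression (Mary et al., 2019; Romano et al., 2020). The difficulty is to know what a model that satisfies them can achieve. For GDP the answer is simple: subtracting group means from the Bayes predictor adds $\mathrm{Var}(\mathbb E[Y|S])$ to its squared error. For EO we ask:

> ***When the label is continuous, does an accurate predictor with equalized odds exist, and what does it cost?***

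Typically none exists. Each group can produce only certain response curves $y\mapsto\mathbb E[\hat Y|Y=y,S=s]$, and EO requires one curve that all groups can produce. With finitely many labels, each group's curves usually fill the whole space. With a continuous label they form thin subspaces, which can meet only in the constants.

For example, let one group be observed through $X=Y+\sigma N$ and another through $X=Y+aY^2+\sigma N$, with $N$ standard Gaussian and $Y$ continuous and independent of the group. If $a=0$, the predictor $X$ satisfies EO with error $\sigma^2$. If $a\ne0$, every EO predictor is independent of $Y$, however small $a$ and $\sigma$ are.

The contributions are as follows.

- We define generalized equalized odds (GEO) and find its optimal predictor under squared loss. The optimal accuracy is a harmonic mean of conditional expectation operators (Theorem 1).
- Under overlap, we show that for a generic smooth positive channel, exact EO permits an informative prediction if and only if the label has finite support (Theorem 2). We also give explicit impossible cases (Theorem 3).
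- We determine the worst-case price of approximate EO up to constants, both without assumptions (Theorem 4) and for smooth models with Gaussian noise (Theorem 5). The upper bounds hold for any attribute, and the lower bounds need only two groups.
- In the generic impossible case, we show that EO regularization and adversarial debiasing lose all accuracy as their weight grows (Corollary 7).

## 2 RELATED WORK

**Optimal Fair Regression** Under demographic parity, the optimal regressor is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Recent work treats approximate parity (Wang et al., 2026; Generali Lince et al., 2026) and a squared version of GDP (Petrulionyte et al., 2026). For EO, Hardt et al. (2016) solve binary post-processing by intersecting ROC regions. Woodworth et al. (2017) study a second-moment relaxation suited to jointly Gaussian data.

**Attainability and Impossibility** Kleinberg et al. (2017) and Chouldechova (2017) show that different fairness criteria conflict. Pinzón et al. (2022) give binary problems in which equal opportunity forces trivial classification accuracy. The closest work is Tang & Zhang (2022). They show that deterministic predictors can fail to attain EO and that randomization restores attainability in classification. We show that randomization does not restore it in regression. We know of no earlier generic impossibility theorem for randomized, attribute-aware EO regression, nor of matching bounds on its price.

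**Tools** An EO predictor is a common garbling of the groups' experiments in the sense of Blackwell (1953). Theorem 1 uses parallel sums and shorted operators (Anderson & Duffin, 1969; Anderson & Trapp, 1975). That dense operator ranges can intersect trivially goes back to von Neumann (see Fillmore & Williams, 1971), and Andrews (2017) proves related genericity results for completeness. Uniform noise, used in Theorem 4, is familiar from approximate differential privacy (Geng & Viswanath, 2016). Theorem 5 uses Gaussian data fission (Leiner et al., 2025) and debiasing by imaginary noise (Stefanski, 1989). Proposition 6 uses the inversion of Laplace noise, as do Lou et al. (2024).

## 3 GENERALIZED EQUALIZED ODDS

Let $(X,S,Y)$ be features, attribute and real label, with $\mathbb EY^2<\infty$. A *predictor* $\hat Y$ is a real function of $(X,S)$ and independent randomness. Its risk is $R(\hat Y)=\mathbb E(\hat Y-Y)^2$. The Bayes predictor $\eta=\mathbb E[Y|X,S]$ has risk $R^*$. We measure violations by

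$$\Delta EO=\mathbb E\,TV\big(P_{\hat Y|S,Y},P_{\hat Y|Y}\big),\qquad \Delta GEO=\mathbb E\big|\mathbb E[\hat Y|S,Y]-\mathbb E[\hat Y|Y]\big|,$$

where $TV\in[0,1]$ is total variation distance. Exact EO means $\Delta EO=0$. The metric $\Delta GEO$ averages GDP over the label strata. For binary labels it vanishes exactly under the balance conditions of Kleinberg et al. (2017). The best risk at tolerance $\varepsilon$ is

$$R_\varepsilon=\inf\{R(\hat Y):\Delta EO(\hat Y)\le\varepsilon\}\le \mathrm{Var}(Y).$$

We use two elementary facts. For any $[0,1]$-valued function $h$ and any Markov kernel $Q$,

$$\Delta GEO(h(\hat Y))\le\Delta EO(\hat Y)\le2\,\mathbb E\,TV(P_{\hat Y|S,Y},Q_Y).\tag{1}$$

The second inequality follows from the triangle inequality and convexity. Next, let $S$ be a fair coin independent of $Y$, let $h$ be complex with $|h|\le1$, and put $g_s(y)=\mathbb E[h(\hat Y)|Y=y,S=s]$. Then

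$$\mathbb E|g_0(Y)-g_1(Y)|\le4\,\Delta EO(\hat Y).\tag{2}$$

To describe the optimal GEO predictor, define $Ku=\mathbb E\big[\mathbb E[u|X,S]\,\big|\,S,Y\big]$ on $L^2(S,Y)$, and let $\Pi=\mathbb E[\,\cdot\,|Y]$. For $t>0$, define the following operator on $L^2(Y)$:

$$H_t=\big(\Pi(K+t)^{-1}\big|_{L^2(Y)}\big)^{-1}.$$

These operators decrease to a limit $H$ as $t\downarrow0$. Write $D(\hat Y)=\mathbb E(\mathbb E[\hat Y|S,Y]-\mathbb E[\hat Y|Y])^2$, which vanishes exactly when $\Delta GEO$ does.

**Theorem 1** (Optimal GEO Predictor). *For every joint law with $\mathbb EY^2<\infty$ and every $t>0$,*

$$\min_{\hat Y}\big\{R(\hat Y)+D(\hat Y)/t\big\}=(1+t)\mathbb EY^2-\langle Y,H_tY\rangle,$$

*and the minimizer is $f_t=\mathbb E[(K+t)^{-1}H_tY\,|\,X,S]$. As $t\downarrow0$, $f_t$ converges in $L^2$ to the best predictor with $\Delta GEO=0$. That predictor has risk $\mathbb EY^2-\langle Y,HY\rangle$.*

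Appendix A contains the proof. If $S$ and $Y$ are independent, $K$ acts separately on each group through an operator $K_s$. Then $H_t=(\mathbb E(K_S+t)^{-1})^{-1}$ is a harmonic mean.

Suppose in addition that $Y$ is binary, or that $(X,Y)$ is Gaussian given $S$. Then $Y-\mathbb EY$ is an eigenfunction of $K_s$, whose eigenvalue $r_s^2$ is the fraction of variance explained in group $s$. The best GEO predictor therefore explains the fraction

$$1\big/\,\mathbb E[r_S^{-2}].$$

For a continuous attribute, one value can be decisive. If $S$ is uniform on $[0,1]$ and $r_s^2=O(|s-s_0|)$ at some $s_0$, this fraction is zero.

## 4 ATTAINABILITY OF EQUALIZED ODDS

Say that a law **collapses** if every square-integrable predictor with $\Delta GEO=0$ has constant $\mathbb E[\hat Y|Y]$. By (1), applied to all $h$, every exact EO predictor is then independent of $Y$. In particular $R_0=\mathrm{Var}(Y)$.

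Fix a law of $(S,Y)$ on $[0,1]^d\times[0,1]$, with neither $S$ nor $Y$ constant. This covers binary, categorical and continuous attributes. Assume *overlap*: the law has the same null sets as $P_S\otimes P_Y$. Let $\mathcal K$ be the set of strictly positive $C^\infty$ functions $\kappa(x|s,y)$ on $[0,1]^p\times[0,1]^d\times[0,1]$ with $\int\kappa\,dx=1$, where $p\ge1$. Each *channel* $\kappa$ specifies the density of $X$ given $(S,Y)$. With the $C^\infty$ topology, $\mathcal K$ is a Baire space.

**Theorem 2** (Attainability Dichotomy). *In this setting:*

*(i) If $Y$ has infinite support, the law collapses for every $\kappa$ in a dense $G_\delta$ subset of $\mathcal K$.*

*(ii) If $Y$ has finite support, $R_0<\mathrm{Var}(Y)$ for every $\kappa$ in an open dense subset of $\mathcal K$.*

Appendix B contains the proof. The dichotomy does not depend on the number of features or on the type of attribute. Since Baire genericity is a topological notion, we also give an explicit case and a measure-theoretic one.

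**Theorem 3** (Explicit Impossibility).

*(a) Let $S\in\{0,1\}$ be nonconstant and independent of $Y$, and let the support of $Y$ have a finite accumulation point. Let $X=Y+aSY^2+\sigma N$, where $a\ne0$, $\sigma>0$, and $N$ is an independent standard Gaussian. Then every predictor with $\Delta EO=0$ is independent of $Y$.*

*(b) Fix $p,m\ge1$. Consider strictly positive densities of $(X,S,Y)$ on $[0,1]^{p+2}$ that are polynomials of degree at most $m$ in each variable. Lebesgue-almost every such density collapses.*

Appendix C contains the proof. In the examples of (a), the Bayes predictor has zero GDP, because $S$ is independent of $Y$.

## 5 THE PRICE OF APPROXIMATE EQUALIZED ODDS

Since exact EO can be useless, the tolerance matters. Throughout, $1/0=\infty$.

**Theorem 4** (Distribution-Free Price). *For every joint law with $\mathbb EY^2<\infty$ and every $\varepsilon\in(0,1]$,*

$$R_\varepsilon\le R^*\Big(1+\frac1{3\varepsilon^2}\Big).$$

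*Conversely, there is an absolute $c>0$ with the following property. For every $n\geq1$, some two-group law with $Y\in[0,1]$ has $R^*\asymp n^{-2}$ and $R_\varepsilon\ge c\min\{1,R^*/\varepsilon^2\}$ for all $\varepsilon\in[0,1]$.*

Appendix D contains the proof. The lower bound uses quantized features, so we next ask how much smoothness helps.

Fix $p\ge1$ and $\beta>1$. Let $\mathcal P(\beta,\sigma)$ contain all laws with an arbitrary attribute $S$, a latent vector $U\in\mathbb R^p$, and

$$X=U+\sigma N,\qquad Y=\chi_S(U),\qquad \mathrm{Var}(Y)\le1.$$

Here $N$ is standard Gaussian and independent of $(U,S)$, and $\chi$ is jointly measurable. The derivatives of each $\chi_s$ of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by 2. Those of the last order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant 2. Every such law has $R^*=O(\sigma^2)$. Define

$$\varepsilon_*=\big(\sigma/\sqrt{\log(1/\sigma)}\big)^\beta .$$

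**Theorem 5** (Sharp Price under Smoothness). *For all $\sigma\le\sigma_0(\beta,p)$ and all $\varepsilon\in[0,1]$,*

$$\sup_{\mathcal P(\beta,\sigma)}R_\varepsilon\ \asymp\ \min\Big\{1,\ \sigma^2+\frac{\varepsilon_*^2}{\varepsilon^2}\Big\},$$

*with constants depending only on $\beta$ and $p$. The lower bound is attained by one two-group law for each $\sigma$, in which $Y\sim\mathcal N(0,1)$ is independent of $S$. For these laws, $R_\varepsilon\to1$ whenever $\sigma\to0$ and $\varepsilon/\varepsilon_*\to0$.*

Appendix E contains the proof. There are three worst-case regimes:

- Above tolerance $\varepsilon_*/\sigma$, the error keeps its unconstrained order $\sigma^2$.
- Between $\varepsilon_*$ and $\varepsilon_*/\sigma$, it grows like $\varepsilon^{-2}$.
- Far below $\varepsilon_*$, no predictor does appreciably better than a constant.

The upper bound must match entire output distributions across groups. It evaluates an analytic approximation of $\chi_s$ at a random complex point, then samples from a density that is harmonic in its complex center. The mean value property removes the group's noise, and positivity of the density makes the result a valid predictor.

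The smoothness of Gaussian noise is essential to these lower bounds, as the following contrast shows.

**Proposition 6** (Laplace Noise). *Let $Y=\chi_S(U)$ and $X=U+\sigma L$, with $U$ real, $L$ an independent standard Laplace variable, and $\sigma\le1/2$. If each $\chi_s$ is $C^2$ with $|\chi_s'|,|\chi_s''|\le2$, then $R_0\le9\pi^2\sigma^2/4$.*

Appendix F contains the proof.

## 6 CONSEQUENCES FOR REGULARIZERS AND ADVERSARIAL DEBIASING

An EO regularizer minimizes $R+\lambda\mathcal A$ for a penalty $\mathcal A$. Adversarial debiasing trains an adversary to predict $S$ from $(\hat Y,Y)$ (Zhang et al., 2018). With log loss and an optimal adversary, this amounts to the penalty $\mathcal A=I(\hat Y;S|Y)$.

**Corollary 7** (Collapse of Training). *Let $\hat Y_\lambda$ minimize $R+\lambda\mathcal A$ over any class of predictors containing the constants.*

*(i) Suppose $Y\in[0,1]$ and the law collapses. If $\mathcal A$ is $\Delta GEO$, $\Delta EO$ or $I(\hat Y;S|Y)$, then $R(\hat Y_\lambda)\to\mathrm{Var}(Y)$ as $\lambda\to\infty$.*

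*(ii) For the two-group laws of Theorem 5 and $\mathcal A=I(\hat Y;S|Y)$, we have $R(\hat Y_\lambda)\to1$ whenever $\sigma\to0$ and $\lambda\varepsilon_*^2\to\infty$.*

Appendix G contains the proof. This loss of accuracy occurs at the population optimum, so more data or better optimization cannot prevent it.

## 7 CONCLUSION

Continuous attributes and continuous labels affect equalized odds very differently. With finitely many labels, a generic smooth channel admits an informative fair predictor for any bounded attribute with overlap. With a continuous label it admits none, even for two groups. EO in regression should therefore be specified with a tolerance, and Theorems 4 and 5 give the worst-case cost of that choice.

## REFERENCES

- W. Anderson, R. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.
- W. Anderson, G. Trapp. Shorted operators II. *SIAM J. Appl. Math.*, 1975.
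- D. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. *J. Econometrics*, 2017.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- A. Chouldechova. Fair prediction with disparate impact. *Big Data*, 2017.
- E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.
- P. Fillmore, J. Williams. On operator ranges. *Adv. Math.*, 1971.
- M. Generali Lince, V. Divol, R. Flamary, S. Gaucher, P. Loiseau. Geometry of relaxed fair regression. arXiv:2605.28233, 2026.
- Q. Geng, P. Viswanath. Optimal noise adding mechanisms for approximate differential privacy. *IEEE Trans. Inf. Theory*, 2016.
- M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
- Z. Jiang, X. Han, C. Fan, F. Yang, A. Mostafavi, X. Hu. Generalized demographic parity for group fairness. *ICLR*, 2022.
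- J. Kleinberg, S. Mullainathan, M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.
- T. Le Gouic, J.-M. Loubes, P. Rigollet. Projection to fairness in statistical learning. arXiv preprint, 2020.
- J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. *JASA*, 2025.
- M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv preprint, 2024.
- J. Mary, C. Calauzènes, N. El Karoui. Fairness-aware learning for continuous attributes and treatments. *ICML*, 2019.
- I. Petrulionyte, J. Mairal, M. Arbel. Directly optimizing mean demographic parity for nonlinear regression. arXiv:2607.05098, 2026.
- C. Pinzón, C. Palamidessi, P. Piantanida, F. Valencia. On the impossibility of non-trivial accuracy in presence of fairness constraints. *AAAI*, 2022.
- Y. Romano, S. Bates, E. Candès. Achieving equalized odds by resampling sensitive attributes. *NeurIPS*, 2020.
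- L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.
- Z. Tang, K. Zhang. Attainability and optimality: the equalized odds fairness revisited. *CLeaR*, 2022.
- W. Wang, X. Zhang, R. Wong. Fair regression under approximate demographic parity. arXiv:2610.25796, 2026.
- B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.
- B. Zhang, B. Lemoine, M. Mitchell. Mitigating unwanted biases with adversarial learning. *AIES*, 2018.

## A PROOF OF THEOREM 1

Replacing $\hat Y$ by $f=\mathbb E[\hat Y|X,S]$ preserves $\mathbb E[\hat Y|S,Y]$ and does not increase risk. So it suffices to consider $f\in L^2(X,S)$. Let $Af=\mathbb E[f|S,Y]$, so that $K=AA^*$. For $g\in L^2(Y)$ put

$$J(f,g)=\|f\|^2+t^{-1}\|Af-g\|^2-2\langle Y,g\rangle .$$

We minimize $J$ in both orders.

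First, $\|Af-g\|^2=D(f)+\|\Pi Af-g\|^2$ and $\langle Y,\Pi Af\rangle=\mathbb E[Yf]$. The best $g$ is therefore $\Pi Af+tY$, and

$$\min_gJ(f,g)=R(f)+D(f)/t-(1+t)\mathbb EY^2 .$$

Second, for fixed $g$ the best $f$ is $A^*(K+t)^{-1}g$. It gives

$$\min_fJ(f,g)=\langle g,H_t^{-1}g\rangle-2\langle Y,g\rangle.$$

This is minimized at $g=H_tY$, with value $-\langle Y,H_tY\rangle$. Comparing the two orders proves the formulas for $t>0$.

For the limit, put $C=(I-\Pi)A$. The objective equals $R^*+\|f-\eta\|^2+t^{-1}\|Cf\|^2$. Hence $f_t=t(t+C^*C)^{-1}\eta$, and the minimum is $R^*+\langle\eta,\eta-f_t\rangle$. By the spectral theorem, $f_t$ converges to the projection of $\eta$ onto $\ker C$, and the minimum converges to the risk of that projection. Finally, $\ker C=\{f:\Delta GEO(f)=0\}$. ∎

## B PROOF OF THEOREM 2

Polynomial channels are dense in $\mathcal K$. Indeed, approximate $\kappa$ in $C^\infty$ by a polynomial $P$, and replace $P$ by $P+1-\int P\,dx$.

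### B.1 INFINITE SUPPORT

Let $\mu=dx\otimes P_S$. Since $\kappa$ is bounded above and below, $L^2(X,S)=L^2(\mu)$ as sets. Write

$$A_\kappa f(s,y)=\int f(x,s)\,\kappa(x|s,y)\,dx .$$

Let $F_n$ be the set of channels for which there are $f$ and $g$ with

$$\|f\|_{L^2(\mu)}\le1,\qquad A_\kappa f(s,y)=g(y)\quad(P_S\otimes P_Y)\text{-a.e.},\qquad \mathrm{Var}\,g(Y)\ge1/n .$$

By overlap and rescaling, every channel outside $\bigcup_nF_n$ collapses. By Baire's theorem, it suffices to show that each $F_n$ is closed and that the complement of their union is dense.

**Closedness.** Let $\kappa_j\in F_n$ converge to $\kappa$, with witnesses $f_j,g_j$. Pass to a subsequence along which $f_j\rightharpoonup f$ weakly. Averaging over $s$ shows that, almost everywhere,

$$g_j(y)=\int f_j(x,s)\,\kappa_j(x|s,y)\,d\mu .$$

These integrals are uniformly bounded and converge for every $y$ to $g(y):=\int f\kappa\,d\mu$. Thus $g_j\to g$ in $L^2(P_Y)$, and $\mathrm{Var}\,g(Y)\ge1/n$.

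The operators $A_{\kappa_j}$ converge to $A_\kappa$ in norm, so $A_{\kappa_j}f_j\rightharpoonup A_\kappa f$. Hence $A_\kappa f=g$ and $\kappa\in F_n$.

**Density.** Take a polynomial channel $P$ and a coordinate $S_i$ that is not constant. For small $\delta>0$, define

$$\kappa_\delta(x|s,y)=P\big(x\,\big|\,s,\ y+\delta s_ie^y\big).$$

This is a channel, because the polynomial identity $\int P\,dx=1$ holds for all real arguments. It converges to $P$ as $\delta\to0$.

For any $f$ and almost every $s$, we have $A_{\kappa_\delta}f(s,y)=q_s(y+\delta s_ie^y)$ for some polynomial $q_s$. Suppose this equals $g(y)$ almost everywhere. By Fubini's theorem, there are $s,s'$ with $s_i\ne s_i'$ such that

$$g(y)=q_s(y+\delta s_ie^y)=q_{s'}(y+\delta s_i'e^y)\quad\text{for }P_Y\text{-a.e. }y .$$

The support of $Y$ has an accumulation point, so the last two entire functions agree everywhere. Since $y$ and $e^y$ are algebraically independent, $q_s(u+\delta s_iv)=q_{s'}(u+\delta s_i'v)$ for all $u,v$. The two arguments are independent linear forms, so both polynomials are constant. Thus $g$ is constant, and $\kappa_\delta\notin\bigcup_nF_n$.

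### B.2 FINITE SUPPORT

Let the labels be $y_1,\dots,y_L$. Let $\mathcal O$ contain the channels for which $\kappa(\cdot|s,y_1),\dots,\kappa(\cdot|s,y_L)$ are linearly independent for every $s\in[0,1]^d$. Continuity of the Gram determinant and compactness show that $\mathcal O$ is open.

For density, take a polynomial channel of degree at most $m$ in $x_1$, and add $\delta\sum_{j=1}^L\mathcal L_{m+j}(x_1)\,l_j(y)$. Here $\mathcal L_k$ is the Legendre polynomial on $[0,1]$, and $l_j$ is a polynomial with $l_j(y_i)=\mathbf 1\{i=j\}$. For small $\delta>0$ the result is a channel. Taking inner products with the functions $\mathcal L_{m+i}$ shows that it lies in $\mathcal O$.

For $\kappa\in\mathcal O$, inverting the Gram matrix gives a continuous $f$ with $A_\kappa f(s,y_j)=y_j$ for all $s$ and $j$. For small $c>0$, draw a bit $Z$ with success probability $\frac12+cf(X,S)$. Then $P(Z=1|S,Y)=\frac12+cY$. So $Z$ satisfies exact EO and has positive covariance with $Y$. The predictor $\mathbb E[Y|Z]$ has risk below $\mathrm{Var}(Y)$. ∎

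## C PROOF OF THEOREM 3

**(a)** Let $\Delta EO=0$ and $|h|\le1$. Put $h_s(x)=\mathbb E[h(\hat Y)|X=x,S=s]$ and $G_s=h_s*\varphi_\sigma$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. Each $G_s$ is entire and satisfies

$$|G_s(z)|\le\exp\big(c(\mathrm{Im}\,z)^2\big),\qquad c=1/(2\sigma^2).$$

EO gives $G_0(y)=G_1(y+ay^2)$ on the support of $Y$, and hence on $\mathbb C$. Define $F(z)=G_1(az-\frac1{4a})$. Then $|F|\le1$ on $\mathbb R$. Also $F(\omega^2)=G_0(\omega-\frac1{2a})$, so

$$|F(re^{i\theta})|\le\exp\big(cr\sin^2(\theta/2)\big).$$

Fix $\theta_0\in(0,\pi)$ and put $\tau=\frac c2\tan(\theta_0/2)$. The function $F(z)e^{i\tau z}$ has modulus at most 1 on the rays $\arg z=\theta_0$ and $\arg z=\pi$. It has exponential type, and the sector between these rays has opening less than $\pi$. By the Phragmén–Lindelöf principle, $|F(z)|\le e^{\tau\,\mathrm{Im}\,z}$ in this sector.

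Letting $\theta_0\downarrow0$ gives $|F|\le1$ in the upper half-plane. The lower half-plane is symmetric. By Liouville's theorem, $F$ is constant, and so $\mathbb E[h(\hat Y)|Y]$ is constant. Since $h$ was arbitrary, $\hat Y$ is independent of $Y$.

**(b)** Let $P$ be the density and $M_s(y)=\int P(x,s,y)\,dx$. Multiply the coefficient of $y^m$ in $M_s$ by the resultant of $M_s$ and $M_{s'}$, taken with formal degree $m$. The product is a polynomial in $s$, $s'$ and the coefficients of $P$, homogeneous in the latter. It is nonzero, as $M_s(y)=y^m+s$ shows.

Hence, for almost every normalized $P$ and almost every $(s,s')$, the polynomial $M_s$ has degree $m$ and is coprime to $M_{s'}$.

For any square-integrable predictor, $\mathbb E[\hat Y|S=s,Y=y]=q_s(y)/M_s(y)$ with $\deg q_s\le m$. If $\Delta GEO=0$, then $q_sM_{s'}=q_{s'}M_s$ for almost every $(s,s')$. Thus $M_s$ divides $q_s$, and their ratio is constant. ∎

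## D PROOF OF THEOREM 4

**Upper bound.** The case $R^*=0$ is trivial. Otherwise, let $W$ be uniform on an interval of length $l=2\sqrt{R^*}/\varepsilon$ centered at zero. Set $\hat Y=\eta+W$, and let $Q_y$ be the law of $y+W$. Shifting $W$ by $\delta$ changes its law by at most $|\delta|/l$ in total variation. By (1),

$$\Delta EO\le2\,\mathbb E|\eta-Y|/l\le\varepsilon.$$

The risk is $R^*+l^2/12$, as claimed.

**Lower bound.** Let $Y$ be uniform on $[0,1]$, let $S$ be an independent fair coin, and let $X=\lfloor nY+S/2\rfloor$. Then $\frac1{24n^2}\le R^*\le\frac1{12n^2}$.

Take a predictor with $\Delta EO\le\varepsilon$ and risk $R\le1/(8\pi^2)$; larger risks already satisfy the claim. Let $k$ be the largest positive multiple of $2\pi$ with $k^2R\le1/2$. Then $R>1/(8k^2)$. Define $g_0,g_1$ as in (2), with $h(z)=e^{ikz}$. The risk in each group is at most $2R$, so

$$\mathrm{Re}\int_0^1g_0(y)e^{-iky}dy=\mathbb E[\cos k(\hat Y-Y)|S=0]\ge1-k^2R\ge\tfrac12 .$$

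The function $g_0$ is a step function with jumps $J_j$ at the points $j/n$, for $1\le j<n$. The function $g_1$ is constant on $|y-j/n|<1/(2n)$. So the integral of $|g_0-g_1|$ over that interval is at least $|J_j|/(2n)$. By (2), $\sum_j|J_j|\le8n\varepsilon$.

Writing $g_0$ as a constant plus its jumps gives

$$\tfrac12\le\Big|\int_0^1g_0(y)e^{-iky}dy\Big|\le\frac2k\sum_j|J_j|\le\frac{16n\varepsilon}k .$$

Hence $k\le32n\varepsilon$, and $R\ge1/(8192\,n^2\varepsilon^2)$. ∎

## E PROOF OF THEOREM 5

Write $\ell=\log(1/\sigma)$. Constants depend only on $\beta$ and $p$, and $\sigma$ is sufficiently small.

### E.1 UPPER BOUND

A constant predictor has risk at most 1, so assume $\varepsilon\ge\varepsilon_*$. We describe the predictor for one value of $s$ and drop the subscript. All constants are common to all $s$.

**Step 1: analytic approximation.** Let $M$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals 1 near zero. Put $\chi_\Omega=\chi*\Omega^pM(\Omega\,\cdot)$ and $\gamma=\min\{\beta-1,1\}$. Then $\chi_\Omega$ is entire, and for real $x,v$,

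$$|\chi_\Omega(x)-\chi(x)|\le C\Omega^{-\beta},\quad|\nabla\chi_\Omega(x)|\le C_1,\quad|\nabla^2\chi_\Omega(x+iv)|\le C\Omega^{1-\gamma}e^{\Omega|v|}.\tag{3}$$

The first bound follows from Taylor's formula and the vanishing moments of $M$. The second follows from boundedness of $\nabla\chi$. For the third, write

$$\partial_j\partial_k\chi_\Omega(x+iv)=\int\big(\partial_j\chi(u)-\partial_j\chi(x)\big)\,\Omega^{p+1}(\partial_kM)\big(\Omega(x+iv-u)\big)\,du .$$

Then use that $\nabla\chi$ is $\gamma$-Hölder, together with the Paley–Wiener bound $|\partial_kM(x+iv)|\le C(1+|x|)^{-p-2}e^{|v|}$.

**Step 2: a harmonic family of densities.** Let $q_w(z)=1/(\pi w\cosh(z/w))$, with $w\ge\sigma$ to be chosen. We have

$$\mathrm{Re}\,\frac1{\cosh(x+iy)}=\frac{\cosh x\cos y}{\cosh^2x-\sin^2y}.$$

So for complex $\omega$ with $|\omega|\le w$, the function $z\mapsto\mathrm{Re}\,q_w(z-\omega)$ is positive and at most $Cq_w(z-\mathrm{Re}\,\omega)$. It integrates to one by Cauchy's theorem. It is therefore a probability density, with second moment at most $Cw^2$.

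**Step 3: the predictor.** Put $\tau=\sqrt3\sigma$. Draw independent standard Gaussian vectors $N_0,N_1,N_2,N'$, and set

$$X_j=X+\tau\big(N_j-\tfrac13(N_0+N_1+N_2)\big),\qquad j=0,1,2.$$

Given $U=u$, these three vectors are independent with law $\mathcal N(u,\tau^2I)$. Define

$$b=\nabla\chi_\Omega(X_0),\qquad\rho(z)=\chi_\Omega(z)-\chi_\Omega(X_0)-b\cdot(z-X_0),\qquad\zeta=X_2+i\tau N'.$$

Set $\omega=\rho(\zeta)$ if $|\rho(\zeta)|\le\sigma$, and $\omega=0$ otherwise. Using fresh randomness, draw $Z$ from the density $\mathrm{Re}\,q_w(\cdot-\omega)$ and $G$ from $\mathcal N(0,\tau^2(C_1^2-|b|^2))$. Output

$$\hat Y=T+Z,\qquad T=\chi_\Omega(X_0)+b\cdot(X_1-X_0)+G .$$

**Step 4: its conditional law.** Fix $U=u$ and write $\xi=\zeta-u$. Choose $\nu=C_2\sigma\sqrt\ell$, with $C_2$ large enough that the event

$$\mathcal E=\{|X_0-u|\le\nu,\ |\xi|\le\nu\}$$

has probability at least $1-\varepsilon_*/4$. Then choose $\Omega=c_0\sqrt\ell/\sigma$ with $c_0=\gamma/(2C_2)$, so that $e^{\Omega\nu}=\sigma^{-\gamma/2}$.

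Suppose $|X_0-u|\le\nu$. By (3) and Taylor's formula, throughout the complex ball $|z-u|\le\nu$,

$$|\rho(z)|\le C\nu^2\Omega^{1-\gamma}e^{\Omega\nu}\le C\sigma^{1+\gamma/2}\ell^{3/2}\le\sigma .$$

Thus $\omega=\rho(u+\xi)$ on $\mathcal E$. Moreover, for each real $x$, the map $z\mapsto q_w(x-\rho(z))$ is holomorphic on this ball.

The law of $\xi$, also when conditioned on $|\xi|\le\nu$, is invariant under $\xi\mapsto e^{i\theta}\xi$. The mean value property therefore gives

$$\mathbb E\big[q_w(x-\rho(u+\xi))\,\big|\,X_0,\mathcal E\big]=q_w(x-\rho(u)).$$

So, given $X_0$ and $\mathcal E$, the variable $Z$ has density $q_w(\cdot-\rho(u))$. Under the same conditioning, $T$ is independent of $Z$ and has law $\mathcal N(\chi_\Omega(u)-\rho(u),\,C_1^2\tau^2)$.

Let $Q_y$ be the convolution of $\mathcal N(y,C_1^2\tau^2)$ with $q_w$. This kernel does not depend on the group. We have shown that, given $\mathcal E$, the law of $\hat Y$ is exactly $Q_{\chi_\Omega(u)}$.

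**Step 5: fairness and risk.** Since $q_w$ is symmetric and unimodal, $TV(Q_y,Q_{y'})\le|y-y'|/(\pi w)$. Together with (3), this gives

$$TV(P_{\hat Y|U,S},Q_Y)\le\varepsilon_*/4+C_3\varepsilon_*/w .$$

Choose $w=\sigma+4C_3\varepsilon_*/\varepsilon$, so that the right side is at most $\varepsilon/2$. Convexity and (1) yield $\Delta EO\le\varepsilon$.

Finally, (3) gives $\|T-Y\|_2\le C(\sigma+\varepsilon_*)\le C\sigma$, and Step 2 gives $\|Z\|_2\le Cw$. Hence $R(\hat Y)\le C(\sigma^2+\varepsilon_*^2/\varepsilon^2)$.

### E.2 LOWER BOUND

**Step 1: the law.** Let $Y\sim\mathcal N(0,1)$ and let $S$ be an independent fair coin. Now put

$$\Omega=4\sqrt{(2\beta+1)\ell}\,/\sigma,\qquad a=c_1\Omega^{-\beta}\asymp\varepsilon_*,\qquad U=(Y+aS\sin\Omega Y,\,0,\dots,0).$$

Then $\chi_0(u)=u_1$ and $\chi_1(u)=u_1-a\sin\Psi^{-1}(\Omega u_1)$, where $\Psi(t)=t+a\Omega\sin t$.

Since $a\Omega\le1/2$, each derivative of $\sin\circ\,\Psi^{-1}$ is bounded uniformly in $\sigma$. So the $j$th derivative of $\chi_1-\chi_0$ is at most $C_jc_1\Omega^{j-\beta}$. Interpolating between orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ bounds its Hölder seminorm by $Cc_1$. For small $c_1$, the law belongs to $\mathcal P(\beta,\sigma)$.

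The other coordinates of $X$ are independent noise, so we may take $p=1$. Put $v=\sigma^2/(1+\sigma^2)$. Group 0 alone forces every predictor to have risk

$$R\ge v/2\ge\sigma^2/4.\tag{4}$$

**Step 2: a frequency that only one group produces.** Let $\Delta EO\le\varepsilon$ and $|h|\le1$. Define $G_s=h_s*\varphi_\sigma$ as in Appendix C. The response curves are

$$g_0(y)=G_0(y),\qquad g_1(y)=G_1(y+a\sin\Omega y).$$

Since $|G_1'|\le1/\sigma$, we have $|g_1-G_1|\le\delta:=a/\sigma$. Note that $\delta\to0$ as $\sigma\to0$.

Given $Y+\sigma N$, the variable $Y$ is Gaussian with variance $v$. Therefore every function $F=f*\varphi_\sigma$ with $|f|\le1$ satisfies

$$|\mathbb E\,F(Y)e^{-i\omega Y}|\le e^{-v\omega^2/2}\qquad(\omega\in\mathbb R).\tag{5}$$

Fix $0\le k\le1/\sigma$, so that $k\le\Omega/2$. Let $I_s=\mathbb E\,g_s(Y)e^{-i(k+\Omega)Y}$. By (2), $|I_0-I_1|\le4\varepsilon$. By (5), $|I_0|\le e^{-v\Omega^2/2}$.

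To evaluate $I_1$, use the Fourier series

$$G_1(y+a\sin\theta)=\sum_{j\in\mathbb Z}F_j(y)e^{ij\theta},\qquad F_j(y)=\frac1{2\pi}\int_0^{2\pi}G_1(y+a\sin\theta)e^{-ij\theta}d\theta .$$

It converges absolutely and uniformly, because $G_1$ has bounded derivatives. Each $F_j$ has the form required in (5). Substituting $\theta=\Omega y$ gives

$$I_1=\sum_j\mathbb E\,F_j(Y)e^{-i(k+(1-j)\Omega)Y}.$$

The terms with $j\ne1$ total at most $2\sum_{m\ge1}e^{-vm^2\Omega^2/8}$. Since $v\Omega^2/8\ge(2\beta+1)\ell$, these terms and $I_0$ together are $O(\sigma^{2\beta+1})$, and hence at most $a^2$.

The term with $j=1$ equals $\frac1{2\pi}\int_0^{2\pi}e^{-i\theta}\Phi(a\sin\theta)\,d\theta$, where

$$\Phi(c)=\mathbb E\,G_1(Y+c)e^{-ikY}=\int G_1(y)e^{-ik(y-c)}\varphi_1(y-c)\,dy .$$

Differentiating the last integral gives

$$\Phi'(0)=ik\Phi(0)+\mathbb E\,YG_1(Y)e^{-ikY},\qquad|\Phi''|\le C(1+k)^2 .$$

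So this term is $a\Phi'(0)/(2i)+O(a^2(1+k)^2)$. Combining the estimates,

$$|\Phi'(0)|\le8\varepsilon/a+Ca(1+k)^2.\tag{6}$$

**Step 3: the rate.** Suppose $R\le1/64$. Take $k=1/(2\sqrt R)$, which lies in $[4,1/\sigma]$ by (4), and take $h(z)=e^{ikz}$. Then

$$\mathrm{Re}\,\mathbb E\,g_1(Y)e^{-ikY}=\mathbb E[\cos k(\hat Y-Y)|S=1]\ge1-k^2R=\tfrac34 .$$

Hence $|\Phi(0)|\ge3/4-\delta\ge1/2$, and $|\Phi'(0)|\ge k/2-1\ge k/4$. Also $Ca(1+k)^2\le4C\delta k\le k/8$.

Inequality (6) now gives $k\le64\varepsilon/a$, that is, $R\ge a^2/(128\varepsilon)^2$. Together with (4), every predictor with $\Delta EO\le\varepsilon$ satisfies

$$R\ge\max\Big\{\frac{\sigma^2}4,\ \min\Big\{\frac1{64},\frac{a^2}{(128\varepsilon)^2}\Big\}\Big\}.$$

This is the claimed lower bound.

**Step 4: total loss of accuracy.** Let $V=\mathbb E[Y|\hat Y]$. Take $k=0$ and choose $h$ with $h(\hat Y)=\mathrm{sign}(V)$. By (2), $\mathbb E|g_0-g_1|^2\le8\varepsilon$. Cauchy–Schwarz and (6) then give

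$$\mathbb E|V|=\tfrac12\,\mathbb E\big[Y(g_0+g_1)(Y)\big]\le|\Phi'(0)|+\delta+\sqrt{2\varepsilon}\le8\varepsilon/a+Ca+\delta+\sqrt{2\varepsilon}.$$

The right side tends to zero when $\sigma\to0$ and $\varepsilon/\varepsilon_*\to0$. Since $\mathbb EV^4\le3$, Hölder's inequality gives $\mathbb EV^2\le3^{1/3}(\mathbb E|V|)^{2/3}\to0$. Finally, $R\ge1-\mathbb EV^2$. ∎

## F PROOF OF PROPOSITION 6

Let $w=3\sigma$ and $F_z(x)=q_w(z-\chi_s(x))$, with $q_w$ as in Appendix E. Since $|q_w'|\le q_w/w$ and $|q_w''|\le q_w/w^2$,

$$\sigma^2|F_z''|\le\Big(\frac49+\frac{2\sigma}3\Big)F_z\le F_z .$$

Hence $z\mapsto F_z(x)-\sigma^2F_z''(x)$ is nonnegative. It integrates to one, because $\int F_z(x)\,dz=1$ for every $x$. Draw $\hat Y$ from this density at $x=X$.

Convolution with the density of $\sigma L$ inverts $1-\sigma^2\partial_x^2$. So, given $(U,S)$, the predictor has density $F_z(U)=q_w(z-Y)$. It satisfies exact EO, and its risk is the variance of $q_w$, namely $\pi^2w^2/4$. ∎

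## G PROOF OF COROLLARY 7

Comparison with the constant $\mathbb EY$ gives $R(\hat Y_\lambda)+\lambda\mathcal A(\hat Y_\lambda)\le\mathrm{Var}(Y)$. Pinsker's and Jensen's inequalities give $I(\hat Y;S|Y)\ge2(\Delta EO)^2$. In case (ii), therefore, $\Delta EO\le(2\lambda)^{-1/2}=o(\varepsilon_*)$, and Theorem 5 applies.

In case (i), either $\Delta GEO\to0$ or $\Delta EO\to0$. In the latter case, clip the predictors to $[0,1]$. This does not increase risk, and by (1) the clipped predictors have $\Delta GEO\to0$.

The conditional means of the resulting predictors given $(X,S)$ are bounded in $L^2$. Along any sequence $\lambda\to\infty$, take a weak subsequential limit $f$. Both $R$ and $\Delta GEO$ are convex and continuous, hence weakly lower semicontinuous. Thus $\Delta GEO(f)=0$.

Collapse makes $f$ uncorrelated with $Y$, so $R(f)\ge\mathrm{Var}(Y)$. It follows that $\liminf R(\hat Y_\lambda)\ge\mathrm{Var}(Y)$, which matches the upper bound above. ∎

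## H FUTURE WORKS

Three questions remain. (1) Our upper bounds use the population law, and the sample size needed to attain them is not addressed. (2) Theorem 5 and Proposition 6 treat two noise families. A general criterion should compare the smoothness of the noise with that of the differences between groups. (3) For vector labels, the dependence of the price on the label dimension is not determined here.
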